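# A short proof of a corrected error bound for linear complementarity problems of $S$-$SDDS$-$B$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Han and Wang stated an error bound for linear complementarity problems of $S$-$SDDS$-$B$ matrices. We show that it is false as stated: the class contains singular matrices, and the inequality fails even for some $B$-matrices. The statement becomes true when its dominance condition and its maximum are extended from adjacent pairs of indices to pairs joined by certain paths. We prove this version directly from two rows of the matrix. For a given $S$, the proof yields the original statement, unchanged, for every zero pattern of $B^+$ on which that statement is valid.

**Keywords:** error bound; linear complementarity problem; $S$-$SDDS$-$B$ matrices; $P$-matrix; zero pattern

**Mathematics Subject Classification:** 15A60, 65G50, 90C33

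## 1. Introduction

Quadratic programs, bimatrix games and discretized obstacle problems all lead to the linear complementarity problem LCP$(A,q)$: given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x$ with
$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0.$$
The problem is uniquely solvable for all $q$ exactly when $A$ is a $P$-matrix, that is, has positive principal minors [2]. In that case Chen and Xiang [3] showed that the solution $x^*$ satisfies
$$\|x-x^*\|_\infty\le \max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty\,\|\min\{x,Ax+q\}\|_\infty ,$$
where $A_D=I-D+DA$ and $D=\operatorname{diag}(d_i)$.

The maximum has been estimated for Peña's $B$-matrices [4–6], for $SB$-matrices [7, 8] and for CKV-type $B$-matrices [9]. Liu, Han and Wang [1, Theorem 3.1] stated an estimate for $S$-$SDDS$-$B$ matrices, a class built on Kolotilina's sparse dominance condition [10]. The proofs in [1, 6] follow the scheme of García-Esnaola and Peña [5]. After writing $A=B^+ +C$ with $C$ of rank at most one, they take four steps:

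1. Show that $I-D+DB^+$ stays in the class of $B^+$.
2. Factor $A_D$ and bound the inverse of one factor by $n-1$.
3. Apply a known bound for the inverse of the other factor.
4. Eliminate the $d_i$ by scalar inequalities.

**The theorem of [1] cannot be proved as stated, because it is false** (Example 1). We prove a corrected version, in which the hypothesis and the bound range over more pairs of indices. None of the four steps is needed. A choice of sign disposes of $C$, a convex combination disposes of $D$, and two rows of $B^+$ give the bound. We also show that the correction changes the statement only for zero patterns on which the original fails.

Examining a largest component is the classical argument behind Varah's bound [11]. Its two-block form, and the quotient $(p_j+s_i)/\Delta_{ij}$ below, belong to the theory of $S$-$SDD$ matrices [12, 13]. The closest earlier work on the corrected statement concerns CKV-type matrices [9, 14, 15], whose defining condition is implied by ours (Remark 3.1). We therefore claim no priority for the corrected inequality. Our contributions are the short proof, the counterexamples and the exact range of valid patterns. We discuss [10] only as it is quoted in [1], and we have not checked our constants against those in [8, 9].

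Section 2 fixes notation and states the claim of [1]. Section 3 proves the corrected bound, compares it with the bound of [5], and shows that the correction is necessary. Section 4 contains the examples.

## 2. Preliminaries

Let $n\ge2$, $N=\{1,\dots,n\}$ and $A=(a_{ij})\in\mathbb R^{n\times n}$. Put $r_i^+=\max\{0,a_{ij}:j\ne i\}$ and
$$B=B^+=(b_{ij}),\qquad b_{ij}=a_{ij}-r_i^+ .$$
The off-diagonal entries of $B$ are nonpositive, and
$$(Ax)_i=(Bx)_i+r_i^+\sum_{k\in N}x_k. \tag{2.1}$$
The digraph of $B$ has an arc $i\to j$ when $i\neq j$ and $b_{ij}\ne0$.

Fix $S\subseteq N$. We call $S$ and $\bar S=N\setminus S$ the *blocks*, and write $S_i$ for the block containing $i$. Set
$$p_i=b_{ii}-\sum_{k\in S_i\setminus\{i\}}|b_{ik}|,\qquad s_i=\sum_{k\notin S_i}|b_{ik}|,\qquad \Delta_{ij}=p_ip_j-s_is_j,$$
and let $E=\{(i,j):j\notin S_i,\ b_{ij}\ne0\}$.

**Definition 2.1.** [1, 4] *The matrix $A$ is an $S$-$SDDS$-$B$ matrix if $p_i>0$ for all $i$ and $\Delta_{ij}>0$ for all $(i,j)\in E$. It is a $B$-matrix if $\beta:=\min_i(p_i-s_i)>0$.*

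Since $\Delta_{ij}=\Delta_{ji}$, these are Definitions 2.1–2.3 of [1] in our notation. When the denominators are positive, put $\hat p_i=\max\{p_i,1\}$ and
$$\mu_i=\frac{\hat p_i}{p_i},\qquad \mu_{ij}=\frac{p_j\hat p_i+s_i\hat p_j}{\Delta_{ij}},\qquad
\mu(F)=\max\Big\{\max_{i:\,s_i=0}\mu_i,\ \max_{(i,j)\in F}\mu_{ij}\Big\}.$$
Here $F$ is a set of pairs, and a maximum over an empty set is omitted. As $\Delta_{ij}\le p_ip_j$, we have $\mu_{ij}\ge\mu_i\ge1$. Hence $\mu(F)\ge1$ whenever $F\supseteq E$.

Because $p/\min\{p,1\}=\max\{p,1\}$, Theorem 3.1 of [1] is the assertion that every $S$-$SDDS$-$B$ matrix satisfies
$$\max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty\le(n-1)\,\mu(E). \tag{2.2}$$
In [1] the side condition $s_i=0$ is written for $I-D+DB$ rather than $B$, which can admit further indices $i$. This does not change the value, since $\mu_{ij}\ge\mu_i$.

The correction uses the following sets.

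**Definition 2.2.** *Let $J(i)$ be the set of endpoints $j_m$ of paths $i\to j_1\to\dots\to j_m$ in the digraph of $B$, with $m\ge1$ and $j_1,\dots,j_m\notin S_i$. Put $E^*=\{(i,j):j\in J(i)\}$, so that $E\subseteq E^*$. The zero pattern of $B$ is called closed if $E^*=E$.*

Two properties follow at once from the definition:

- **(a)** If $k\notin S_i$ and $b_{ik}\ne0$, then $k\in J(i)$.
- **(b)** If $j\in J(i)$, $k\in S_j$ and $b_{jk}\ne0$, then $k\in J(i)$.

The pattern is closed, for instance, if $n=2$, if both diagonal blocks of $B$ are diagonal matrices, or if its off-diagonal blocks have no zero entry.

## 3. Main results

We begin with the corrected bound.

**Theorem 3.1.** *Suppose that $p_i>0$ for all $i$ and $\Delta_{ij}>0$ for all $(i,j)\in E^*$. Then every $A_D$ with $d\in[0,1]^n$ is nonsingular, and*
$$\max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty\le(n-1)\,\mu(E^*). \tag{3.1}$$
*In particular, (2.2) holds for every $S$-$SDDS$-$B$ matrix for which $B^+$ has a closed pattern.*

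*Proof.* Write $\mu=\mu(E^*)\geq 1$. It suffices to show that $\|A_Dx\|_\infty\le1$ implies $\|x\|_\infty\le(n-1)\mu$. This also shows that the kernel of $A_D$ is bounded, and hence trivial.

Replacing $x$ by $-x$ if necessary, assume $\sum_kx_k\ge0$. By (2.1), $(1-d_k)x_k+d_k(Bx)_k\le1$. Thus, for each $k$,
$$x_k\le1\quad\text{or}\quad(Bx)_k\le1. \tag{3.2}$$

Let $x_i$ be a largest component of $x$. We claim that $x_i\le\mu$. We may assume $x_i>1$, so that $(Bx)_i\le1$. If $s_i=0$, then $p_ix_i\le(Bx)_i\le1$, and the claim follows.

Otherwise, choose $j\in J(i)$ with $x_j$ largest. The off-diagonal entries of $B$ are nonpositive, so (a) and (b) give
$$p_ix_i-s_ix_j\le(Bx)_i\le1,\qquad p_jx_j-s_jx_i\le(Bx)_j. \tag{3.3}$$
By (3.2), $p_jx_j-s_jx_i$ is at most $p_j$ or at most $1$, so it is at most $\hat p_j$. Therefore
$$\Delta_{ij}x_i=p_j(p_ix_i-s_ix_j)+s_i(p_jx_j-s_jx_i)\le p_j+s_i\hat p_j, \tag{3.4}$$
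and $x_i\le\mu_{ij}\le\mu$.

All components of $x$ are now at most $\mu$, and their sum is nonnegative. Each is therefore at least $-(n-1)\mu$. □

The $P$-matrix property follows by the usual continuity argument. The determinant of $A_D$ has no zero on $[0,1]^n$ and equals $1$ at $d=0$, so it is positive throughout. Its values at the other vertices of the cube are the principal minors of $A$.

**Remark 3.1.** The proof allows the partition to depend on $i$. Suppose each $i$ lies in a set $T_i$ such that, relative to the blocks $T_i$ and $N\setminus T_i$, we have $p_i>0$ and $\Delta_{ij}>0$ for all $j\notin T_i$. This is the CKV-type condition [14] on $B$, with positive diagonal. Choosing $x_j$ largest outside $T_i$ gives (3.3) and (3.4) as before. The hypothesis of Theorem 3.1 is the case $T_i=N\setminus J(i)$, because by (a) and (b) this choice does not change $p_i$, $s_i$, $p_j$ or $s_j$ for $j\in J(i)$.

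Keeping the two alternatives in (3.2) apart gives a constant that is never larger. It can be compared with the bound $(n-1)/\min\{\beta,1\}$ of [5] for all $B$-matrices.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, inequality (3.1) holds with $\mu(E^*)$ replaced by*
$$\nu=\max\Big\{1,\ \max_{i\in N}\frac{1+s_i}{p_i},\ \max_{(i,j)\in E^*}\frac{p_j+s_i}{\Delta_{ij}}\Big\},$$
*and $\nu\le\mu(E^*)$. A $B$-matrix satisfies these hypotheses for every $S$, and then $\nu\le1/\min\{\beta,1\}$.*

*Proof.* Return to the case $x_i>1$ of the preceding proof. If $s_i=0$ or $x_j\le1$, then $p_ix_i\le1+s_i$. Otherwise $(Bx)_j\le1$, and the identity in (3.4) gives $\Delta_{ij}x_i\le p_j+s_i$. Hence $x_i\le\nu$, and the proof ends as before.

For $(i,j)\in E^*$ we have
$$\mu_{ij}\ge\frac{p_j+s_i}{\Delta_{ij}},\qquad \mu_{ij}\ge\frac{p_j+s_ip_j}{p_ip_j}=\frac{1+s_i}{p_i}.$$
Every $i$ with $s_i>0$ begins such a pair, while $s_i=0$ gives $(1+s_i)/p_i\le\mu_i$. Thus $\nu\le\mu(E^*)$.

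For a $B$-matrix, $p_i\ge\beta+s_i\ge\min\{\beta,1\}(1+s_i)$ and
$$\Delta_{ij}=p_j(p_i-s_i)+s_i(p_j-s_j)\ge\beta(p_j+s_i)>0.$$
These inequalities give the last assertion. □

Next we show that no pair can be omitted from (3.1). Note that $E$ and $E^*$ depend only on $S$ and the digraph of $B$.

**Theorem 3.3.** *Fix $S$ and a digraph $G$ on $N$ without loops, and let $(i,j)\in E^*$. There is a matrix $A=B^+$ with digraph $G$ such that:*

*(i) $p_k>0$ for all $k$, and $\Delta_{kl}>0$ for all $k,l$ in different blocks;*

*(ii) $\|A^{-1}\|_\infty>(n-1)\mu(F)$ for every set $F$ of pairs from different blocks with $(i,j)\notin F$.*

*Consequently, (2.2) holds for all $S$-$SDDS$-$B$ matrices whose $B^+$ has digraph $G$ if and only if $E^*=E$.*

*Proof.* Take a path $i\to j_1\to\dots\to j_m=j$ as in Definition 2.2, with distinct vertices. Choose $K>1$ with $2^{1-m}K^2>(n-1)(K+1)$. Let $A_0$ agree with the identity matrix except for the entries
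$$a_{ij_1}=-K,\qquad a_{j_tj_t}=2,\quad a_{j_tj_{t+1}}=-1\quad(1\le t<m),\qquad a_{jj}=1/K.$$
After a reordering of the indices, $A_0$ is triangular with positive diagonal. Back substitution gives $(A_0^{-1})_{ij}=2^{1-m}K^2$.

For $A_0$ we have $p_j=1/K$ and $s_i=K$, while all other $p_k$ equal $1$ and all other $s_k$ equal $0$. In particular $\mu_k\le K$ for every $k$. For $k,l$ in different blocks, $\Delta_{kl}=p_kp_l>0$ and
$$\mu_{kl}=\frac{p_l+s_k}{p_kp_l}\le K+1\qquad\text{unless }(k,l)=(i,j).$$
So $\|A_0^{-1}\|_\infty$ exceeds $n-1$ times each of these numbers.

Now put $-\varepsilon$ in the positions of the remaining arcs of $G$. The resulting matrix $A$ has digraph $G$ and nonpositive off-diagonal entries, so $B^+=A$. For small $\varepsilon>0$ the finitely many strict inequalities above persist, which proves (i) and (ii).

If $E^*\ne E$, choose $(i,j)\in E^*\setminus E$ and $F=E$. Then (2.2) fails at $D=I$. If $E^*=E$, Theorem 3.1 applies. □

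Theorem 3.3 concerns patterns. An individual matrix whose pattern is not closed may still satisfy (2.2).

## 4. Applications

We first give explicit counterexamples to (2.2), and then two matrices for which it is valid.

**Example 1.** For $a,t>0$, let $S=\{1,4\}$ and
$$A=B^+=\begin{pmatrix}1&-a&0&0\\0&1+t&-t&0\\0&0&1&-a\\-t&0&0&1+t\end{pmatrix}.$$
Here $p=(1,1,1,1)$, $s=(a,0,a,0)$, $E=\{(1,2),(3,4)\}$ and $\Delta_{12}=\Delta_{34}=1$. Thus $A$ is always an $S$-$SDDS$-$B$ matrix, and the right side of (2.2) is $3(1+a)$.

- For $a=2$ and $t=1$, we have $A(2,1,2,1)^T=0$. So $A$ is singular, and LCP$(A,0)$ has a ray of solutions.
- For $a=0.9$ and $t=90$, the matrix $A$ is a $B$-matrix, and $A(9.19,\,9.1,\,9.19,\,9.1)^T=(1,1,1,1)^T$. Hence $\|A^{-1}\|_\infty\ge9.19$, whereas (2.2) gives $5.7$.

The first matrix contradicts Lemmas 2.1 and 3.1 of [1]. The second contradicts its Lemma 2.2, the inverse bound on which its main proof rests. In both cases the missing pairs are $(1,3)$ and $(3,1)$, which come from the paths $1\to2\to3$ and $3\to4\to1$.

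**Example 2.** The first example of [1] has $S=\{1,2,3\}$ and
$$B^+=\begin{pmatrix}0.5&0&-0.1&0\\0&0.4&0&-0.1\\-0.1&0&0.5&0\\-0.1&0&-0.1&0.3\end{pmatrix}.$$
The pattern is closed, with $E^*=E=\{(2,4),(4,1),(4,3)\}$. We find $\mu_1=\mu_3=2.5$, $\mu_{24}=4$ and $\mu_{41}=\mu_{43}=5$. Theorem 3.1 gives the bound $15$. The value reported in [1] is $18$, and the bound of [5] is $30$.

**Example 3.** Let $S=\{1,3\}$ and
$$A=\begin{pmatrix}2&-1&1&1\\0&7&0&1\\1&0&7&0\\1&1&-1&2\end{pmatrix},\qquad
B^+=\begin{pmatrix}1&-2&0&0\\-1&6&-1&0\\0&-1&6&-1\\0&0&-2&1\end{pmatrix}.$$
The pattern is closed, $p=(1,6,6,1)$ and $s=(2,2,2,2)$. We have $\Delta_{12}=\Delta_{34}=2$ and $\Delta_{23}=32$, so Theorems 3.1 and 3.2 apply. They give the bounds $27$ and $12$, respectively. Since $\Delta_{14}=-3$, the matrix $B^+$ is not $S$-$SDD$ for this $S$. The corrected hypothesis therefore still makes use of sparsity.

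## 5. Conclusions

The error bound of [1] is false for general $S$-$SDDS$-$B$ matrices. It holds once $E$ is replaced by $E^*$ in both the hypothesis and the bound, and its proof then needs only a choice of sign and two row inequalities. For a fixed $S$, the original statement is valid for all matrices with a given zero pattern of $B^+$ exactly when that pattern is closed.

## References

1. L. Liu, P. Han, F. Wang, New error bound for linear complementarity problem of $S$-$SDDS$-$B$ matrices, *AIMS Math.*, **7** (2022), 3239–3249.
2. R. W. Cottle, J. S. Pang, R. E. Stone, *The linear complementarity problem*, Boston: Academic Press, 1992.
3. X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.*, **106** (2006), 513–525.
4. J. M. Peña, A class of $P$-matrices with applications to the localization of the eigenvalues of a real matrix, *SIAM J. Matrix Anal. Appl.*, **22** (2001), 1027–1037.
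5. M. García-Esnaola, J. M. Peña, Error bounds for linear complementarity problems for $B$-matrices, *Appl. Math. Lett.*, **22** (2009), 1071–1075.
6. C. Li, M. Gan, S. Yang, A new error bound for linear complementarity problems for $B$-matrices, *Electron. J. Linear Algebra*, **31** (2016), 476–484.
7. P. F. Dai, Y. T. Li, C. J. Lu, Error bounds for linear complementarity problems for $SB$-matrices, *Numer. Algorithms*, **61** (2012), 121–139.
8. Z. Hou, X. Jing, L. Gao, New error bounds for linear complementarity problems of $\Sigma$-SDD matrices and $SB$-matrices, *Open Math.*, **17** (2019), 1599–1614.
9. X. Song, L. Gao, CKV-type $B$-matrices and error bounds for linear complementarity problems, *AIMS Math.*, **6** (2021), 10846–10860.
10. L. Yu. Kolotilina, Some bounds for inverses involving matrix sparsity pattern, *J. Math. Sci.*, **249** (2020), 242–255.
11. J. M. Varah, A lower bound for the smallest singular value of a matrix, *Linear Algebra Appl.*, **11** (1975), 3–5.
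12. L. Cvetković, V. Kostić, R. S. Varga, A new Geršgorin-type eigenvalue inclusion set, *Electron. Trans. Numer. Anal.*, **18** (2004), 73–80.
13. N. Morača, Upper bounds for the infinity norm of the inverse of SDD and $S$-SDD matrices, *J. Comput. Appl. Math.*, **206** (2007), 666–678.
14. D. Lj. Cvetković, L. Cvetković, C. Li, CKV-type matrices with applications, *Linear Algebra Appl.*, **608** (2021), 158–184.
15. L. Gao, C. Li, On Cvetković-Kostić-Varga type matrices, *Electron. Trans. Numer. Anal.*, **58** (2023), 244–270.
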